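# Linear Quantum Query Lower Bounds for Beating John's Rounding Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

John's theorem places every symmetric convex body in $\mathbb R^d$ between an ellipsoid $E$ and $\sqrt d\,E$. For the polytope $\{x:\|Ax\|_\infty\le1\}$ with $A\in\mathbb R^{n\times d}$, [Li, Song, Yu 2024] reach the ratio $(1+\epsilon)\sqrt d$ with $\widetilde O(\epsilon^{-2}\sqrt{nd})$ quantum row queries. We show that this speedup stops at $\sqrt d$. For fixed $\epsilon\in(0,1/2]$ and $Cd\le n\le\exp(\exp(c\sqrt{\ln d}))$, outputting an ellipsoid of ratio $\sqrt{(1-\epsilon)d}$ takes $\Omega(n)$ queries once $n/d$ is large enough. This holds even if the polytope is promised to admit the ratio $O(\sqrt{d/\ln(n/d)})$, the smallest order possible with $n$ rows.

The proof rests on a geometric example built from a low-degree test. It is an intersection of $n$ slabs in dimension $d=n^{o(1)}$ that contains the unit ball and has circumradius $O(\sqrt{d/\ln n})$. Deleting any single one of $(1-o(1))n$ of its slabs raises the circumradius to at least $\sqrt d$.

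## 1 Introduction

An ellipsoid $E$ is a *$\rho$-rounding* of a symmetric convex body $P\subseteq\mathbb R^d$ if $E\subseteq P\subseteq\rho E$. The least possible ratio, written $\rho(P)$, is the Banach–Mazur distance from $P$ to the Euclidean ball. John [Joh48] proved that the inscribed ellipsoid of maximum volume is a $\sqrt d$-rounding. This property is behind many uses of the John ellipsoid in sampling and optimization.

We consider polytopes $P(A)=\{x:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$ is tall and a query returns one row. Li, Song and Yu [LSY24] combined the iteration of [CCLY19] with the quantum spectral approximation of [AG23]. Their algorithm finds a $(1+\epsilon)\sqrt d$-rounding with $\widetilde O(\epsilon^{-2}\sqrt{nd})$ queries.

For the cube, no ratio below $\sqrt d$ exists. Many tall polytopes are rounder than the cube, however, and $\rho(P)$ can be as small as $\Theta(\sqrt{d/\ln(n/d)})$. The John ellipsoid may have ratio $\sqrt d$ even then. This raises the following question:

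> *If a polytope is promised to be as round as its number of rows allows, can a quantum algorithm beat the ratio $\sqrt d$ with $o(n)$ queries?*

We show that it cannot gain any fixed factor, over a range that includes every polynomial and quasi-polynomial growth of $n/d$. Our bounds are unconditional. They allow unlimited computation between queries and ask for no volume guarantee.

### 1.1 Our Results

Put $\ell=\ln(n/d)$. For suitable absolute constants $C,c>0$, consider the range

$$Cd\le n\le\exp\big(\exp(c\sqrt{\ln d})\big).\tag{1}$$

**Theorem 1.1** (Main result, informal version of Theorem 6.1). *Assume (1), and let $\epsilon\in[\ell^{-5},1/2]$. Under the promise $\rho(P(A))\le17\sqrt{d/\ell}$, outputting a $\sqrt{(1-\epsilon)d}$-rounding with probability $2/3$ takes at least $\epsilon n/16$ quantum row queries.*

The promise is the strongest possible up to a constant, because every $A$ has $\rho(P(A))=\Omega(\sqrt{d/\ell})$. For the same reason, the algorithm of [LSY24] is always within a factor $O(\sqrt\ell)$ of the best rounding. By Theorem 1.1, in the range (1) no algorithm with $o(n)$ queries improves this order (Corollary 6.2).

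In suitable dimensions the transition at $\sqrt d$ is abrupt.

**Theorem 1.2** (Narrow threshold, informal version of Theorem 6.3). *Under the same promise, a $\sqrt{(1-\epsilon)d}$-rounding takes $(1/3-o(1))n$ queries in each of the following settings:*

- *$n$ is any large integer, $d$ is a suitable dimension with $d\le\exp(O((\ln\ln n)^2))$, and $\epsilon=(\ln n)^{-5}$.*
- *$(n,d)$ belongs to an infinite family with $n=\Theta(d^{18})$, and $\epsilon=d^{-1/57}$.*

Both theorems come from one construction.

**Theorem 1.3** (Critical slabs, informal version of Theorem 5.7). *For every large $n$ there is an intersection of at most $n$ slabs, in some dimension $d\le\exp(O((\ln\ln n)^2))$, such that:*

- *Its John ellipsoid is the unit ball, and its circumradius is at most $6\sqrt{d/\ln n}$.*
- *Deleting any one of $(1-o(1))n$ of the slabs makes the circumradius at least $\sqrt d$.*

For a symmetric polytope in John position, $O(d/\epsilon^2)$ of the slabs always confine it to radius $(1+\epsilon)\sqrt d$ [BSS12, Bar14, Bra17]. In our example, getting below $\sqrt d$ takes almost all of them.

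We also prove a linear lower bound for estimating the circumradius (Corollary 6.4), and extend Theorem 1.1 to the Kronecker product polytopes of [LSY24] (Theorem 7.1).

**Roadmap.** Section 2 reviews earlier work. Section 3 collects tools, and Section 4 defines the rounding problem. Section 5 builds the polytope. Section 6 derives the query lower bounds, Section 7 treats Kronecker products, and Section 8 concludes.

## 2 Related Work

### 2.1 John Ellipsoids and Rounding

The iteration of [CCLY19] was made cheaper in [SYYZ22, WY24] and made quantum in [LSY24]. High accuracy is studied in [LYJ+26]. These works approach the ratio $\sqrt d$ from above. Ratios for asymmetric bodies are studied in [XF26].

In the row-query model, the closest lower bounds we know are those of [AG23] for spectral approximation and linear programming. At constant accuracy they have order $\sqrt{nd}$, the cost of finding $d$ marked rows. Lower bounds for rounding are also known for monotone streaming algorithms [MMO23] and for isotropic position with a membership oracle [LPST26]. We know of no earlier bound separating the two sides of $\sqrt d$.

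### 2.2 Circumradius and Local Testing

A semidefinite relaxation approximates the circumradius of $P(A)$ within $O(\sqrt{\ln n})$ [NRT99]. Conditional hardness results for related radii appear in [VVYZ07]. Hardness of computation does not bound the number of rows that an algorithm must read.

We borrow three ideas from hardness reductions for geometric problems [GRSW16, BRS17]. Labels are encoded as coordinate vectors, sign vectors detect large coordinates, and distinct labels rarely project to the same value. Our analysis uses the high-error low-degree test of [RS97, AS03], in the form proved in [HKSS24], with a list-decoding argument standard in that area. What we add is a way to make far more than $d$ slabs individually critical, with the extremal length $\sqrt d$ and the optimal gap.

## 3 Preliminary

### 3.1 Notations

For $Q\succ0$, let $E_Q=\{x:x^\top Qx\le1\}$. The *slab* of a row $a$ is $\{x:|\langle a,x\rangle|\le1\}$. Averages and probabilities over finite sets are uniform. For two functions on a finite set, $\mathrm{agr}(f,g)$ is the fraction of points where they agree. The notation $\widetilde O$ hides polylogarithmic factors in $n$ and $1/\epsilon$.

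### 3.2 Basic Tools

**Fact 3.1.** *The ellipsoid $E_Q$ lies in the slab of $a$ if and only if $a^\top Q^{-1}a\le1$, or equivalently $aa^\top\preceq Q$.*

**Fact 3.2** (Primes, [BHP01]). *For all large $z$, the interval $[z-z^{0.525},z]$ contains a prime.*

The next lemma is a derandomized form of a familiar property of Rademacher sums; compare [Mon90].

**Lemma 3.3** (Sign vectors). *Let $t\le s$, where $t$ is a power of two. There is a multiset $\Xi\subseteq\{\pm1\}^s$ of size at most $2^t(2s)^6$ such that:*

- *$\mathbb E_{\xi\in\Xi}\,\xi\xi^\top=I$.*
- *If $|\langle\xi,z\rangle|\le1$ for all $\xi\in\Xi$, then $\|z\|_2^2\le\|z\|_\infty+3/t$.*

*Proof.* Take a field of characteristic two with size in $[s,2s)$. Polynomials of degree at most one give a pairwise independent map $h:[s]\to[t]$. Independently, polynomials of degree at most three give 4-wise independent signs $u_1,\dots,u_s$. Let $\Xi$ consist of the vectors $\xi_i=\zeta_{h(i)}u_i$, over all $h$, $u$ and $\zeta\in\{\pm1\}^t$. The size bound and the first property follow.

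Let $z\ne0$ satisfy the hypothesis of the second property. Put $a=\|z\|_2^2$, $b=\|z\|_\infty$ and $Z_j=\sum_{h(i)=j}u_iz_i$. Maximizing over $\zeta$ gives $\sum_j|Z_j|\le1$, so $\mathbb E|Z_j|\le1/t$ for some $j$. Then

$$\frac{a^3}{t^3}=(\mathbb EZ_j^2)^3\le(\mathbb E|Z_j|)^2\,\mathbb EZ_j^4\le\frac1{t^2}\Big(\frac{ab^2}t+\frac{3a^2}{t^2}\Big),$$

where the second step is Hölder's inequality and the other steps expand the moments. Hence $a(a-3/t)\le b^2$, which gives $a\le b+3/t$. ∎

### 3.3 Low-Degree Polynomials

Degree means total degree, and lines are affine lines in $\mathbb F_q^m$. By the Schwartz–Zippel lemma, distinct polynomials of degree at most $k$ have agreement at most $k/q$.

**Fact 3.4** (Sampling by lines). *Let $F:\mathbb F_q^m\to[-1,1]$. For a random line $L$, the average $\mathbb E_{p\in L}F(p)$ has mean $\mathbb E_pF(p)$ and variance at most $1/q$.*

Indeed, two distinct random points of a random line form a uniform pair of distinct points, so their values have nonpositive covariance.

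**Lemma 3.5** (Line–point test, Theorem 1.5 of [HKSS24]). *There is an absolute constant $\tau\in(0,1]$ with the following property. Let $f:\mathbb F_q^m\to\mathbb F_q$, and assign to each line $L$ a polynomial $\sigma_L$ on $L$ of degree at most $k$. Suppose that*

$$\Pr_{L,\,p\in L}[f(p)=\sigma_L(p)]\ge\mu>\mu_0>(k/q)^\tau.$$

*Then some $m$-variate polynomial $g$ of degree at most $k$ has $\mathrm{agr}(f,g)\ge\mu-\mu_0$.*

We fix $\kappa=13/\tau$, so $\kappa\ge13$.

### 3.4 Tools from Quantum Computing

A row query maps $|i\rangle|z\rangle$ to $|i\rangle|z\oplus\mathrm{enc}(a_i)\rangle$, where $\mathrm{enc}(a_i)$ encodes the whole $i$-th row. Controlled queries and arbitrary input-independent unitaries are allowed. We prove the following lemma by the adversary method of [Amb02].

**Lemma 3.6** (Missing elements). *Let $|\mathcal C|=M$, and let $\pi_1,\dots,\pi_r:\{0,\dots,M-1\}\to\mathcal C$ be independent random bijections. Suppose that:*

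- *The oracle has a position $(j,i)$ for each $j\in[r]$ and $1\le i<M$, whose content is determined by $j$ and $\pi_j(i)$. All other positions have fixed contents.*
- *An algorithm makes $T$ queries and outputs sets $S_1,\dots,S_r\subseteq\mathcal C$, each of size at most $\delta M$.*

*Then $\sum_j\Pr[\pi_j(0)\in S_j]\le2T/M+2r\sqrt\delta$.*

*Proof.* Defer all measurements, and let $\psi_\pi$ be the current state on input $\pi$. Let $\pi^{j,i}$ be obtained by exchanging $\pi_j(0)$ and $\pi_j(i)$. With $i$ uniform in $\{0,\dots,M-1\}$, define

$$\Phi=\sum_{j=1}^r\mathbb E_{\pi,i}\,\mathrm{Re}\langle\psi_\pi|\psi_{\pi^{j,i}}\rangle.$$

Initially $\Phi=r$, and only queries change it. Terms with $i=0$ never change. For $i\ge1$, the two oracles differ only at position $(j,i)$. Let $\Pi_{j,i}$ project the query register onto that position. One query changes the inner product by at most $\|\Pi_{j,i}\psi_\pi\|^2+\|\Pi_{j,i}\psi_{\pi^{j,i}}\|^2$. These projectors are mutually orthogonal, and each $\pi^{j,i}$ is uniform. So a query changes $\Phi$ by at most $2/M$, and at the end $\Phi\ge r-2T/M$.

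For the final states, write $\psi=\psi_\pi$ and $\psi'=\psi_{\pi^{j,i}}$. Let $R$ and $R'$ project onto the outputs with $\pi_j(0)\in S_j$ and $\pi_j(i)\in S_j$, respectively. They commute, and $I=R+(I-R)R'+(I-R)(I-R')$. Therefore

$$
\begin{aligned}
|\langle\psi|\psi'\rangle|&\le\|R\psi'\|+\|R'\psi\|+\|(I-R)\psi\|\,\|(I-R')\psi'\|\\
&\le\|R\psi'\|+\|R'\psi\|+1-\tfrac12\big(\|R\psi\|^2+\|R'\psi'\|^2\big).
\end{aligned}
$$

Given $\pi$, the element $\pi_j(i)$ is uniform, so $\mathbb E\|R'\psi\|^2\le\delta$. By symmetry, $\mathbb E\|R\psi'\|^2\le\delta$. Both $\|R\psi\|^2$ and $\|R'\psi'\|^2$ have mean $\Pr[\pi_j(0)\in S_j]$. Thus $\Phi\le r+2r\sqrt\delta-\sum_j\Pr[\pi_j(0)\in S_j]$, and the claim follows. ∎

## 4 Problem Formulation

### 4.1 Roundings

**Definition 4.1** (Rounding problem). *Given row queries to $A\in\mathbb R^{n\times d}$ of rank $d$, output a matrix $Q\succ0$ with $E_Q\subseteq P(A)\subseteq\rho E_Q$.*

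The output may be any classical description that determines $Q$. An algorithm that produces row weights is charged for the queries needed to form the matrix.

**Lemma 4.2** (Possible ratios, [Joh48, CP88, Glu89]). *There is an absolute constant $c_0>0$ such that, for $n\ge2d$,*

$$c_0\sqrt{d/\ln(n/d)}\le\rho(P(A))\le\sqrt d.$$

The left inequality follows from the Carl–Pajor and Gluskin bound $(\mathrm{vol}\,P(A)/\mathrm{vol}\,E)^{1/d}\ge c_0\sqrt{d/\ln(n/d)}$, valid for every inscribed ellipsoid $E$.

**Lemma 4.3** (Quantum rounding, [LSY24, AG23]). *For $\epsilon\in(0,1/2)$, a $(1+\epsilon)\sqrt d$-rounding can be found with high probability using $\widetilde O(\epsilon^{-2}\sqrt{nd})$ row queries.*

Here [LSY24, Theorem 1.1] gives access to weights $w$, and [AG23, Theorem 3.1] gives an explicit spectral approximation of $A^\top\mathrm{diag}(w)A$. Our lower bounds use neither of these two lemmas.

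### 4.2 Products of Polytopes

**Lemma 4.4** (Products). *Let $P=P_1\times\dots\times P_r$ be a product of symmetric convex bodies.*

- *We have $\rho(P)^2\le\sum_j\rho(P_j)^2$.*
- *Let $E_Q$ be a $\rho$-rounding of $P$, and let $Q_j$ be the diagonal blocks of $Q$. Then $E_{Q_j}\subseteq P_j$, and $\sum_jx_j^\top Q_jx_j\le\rho^2$ for all choices of $x_j\in P_j$.*

*Proof.* For the first part, take the direct sum of optimal matrices. For the second, $E_{Q_j}$ is a coordinate section of $E_Q$, so it lies in $P_j$. Every point $x=(\pm x_1,\dots,\pm x_r)$ lies in $P$, so $x^\top Qx\le\rho^2$. Averaging over the signs removes the off-diagonal blocks. ∎

## 5 Main Construction

We build a polytope with one long vector, or *spike*, for each low-degree polynomial. A slab of its own, called a *cap*, cuts off each spike. The low-degree test will show that no long vector remains once all the caps are present.

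### 5.1 Spikes and Caps

Call integers $(k,q,t)$ *admissible* if $k\ge5$, $q$ is prime, $t\ge4$ is a power of two, and

$$q\ge k(4t)^\kappa,\qquad 2^t\le M^{1/4},\qquad\text{where }M:=q^{\binom{2k}k}.$$

Fix an admissible triple, and put $\eta=k/q$ and $\theta=q^{-1/4}$.

Let $\mathcal C$ be the set of polynomials of degree at most $k$ on $\mathbb F_q^k$, so $|\mathcal C|=M$. Each point lies on $N_1=(q^k-1)/(q-1)$ lines, and there are $N=q^{k-1}N_1$ lines in all. The restrictions of $\mathcal C$ to a line $L$ form a space $\mathcal C_L$ of size $s=q^{k+1}$.

Our coordinates are the pairs $(L,\sigma)$ with $\sigma\in\mathcal C_L$. The dimension $d_0=Ns$ satisfies

$$q^{3k-1}\le d_0\le q^{3k-1}/(1-1/q).\tag{2}$$

Write $x=(x_L)_L$ with $x_L\in\mathbb R^{\mathcal C_L}$. For each point $p$, define $y_p\in\mathbb R^{\mathbb F_q}$ as the following linear function of $x$:

$$y_p(b)=\mathbb E_{L\ni p}\sum_{\sigma:\,\sigma(p)=b}x_L(\sigma).$$

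**Definition 5.1** (The polytope). *Let $\Xi$ be given by Lemma 3.3, and let $\Xi'$ be its restriction to the first $q$ coordinates. The polytope $K\subseteq\mathbb R^{d_0}$ is defined by*

$$
\begin{aligned}
&\text{(R1)}&&|\langle\xi,x_L\rangle|\le1&&\text{for all }L\text{ and }\xi\in\Xi,\\
&\text{(R2)}&&|\langle\xi,y_p\rangle|\le1&&\text{for all }p\text{ and }\xi\in\Xi',\\
&\text{(R3)}&&|x_L(\sigma)-\mathbb E_{p\in L}\,y_p(\sigma(p))|\le\eta&&\text{for all }L\text{ and }\sigma\in\mathcal C_L,\\
&\text{(R4)}&&|\mathbb E_p\,y_p(g(p))|\le\eta&&\text{for all }g\in\mathcal C.
\end{aligned}
$$

*We divide (R3) and (R4) by $\eta$ to obtain slabs. The rows (R1)–(R3) are the fixed rows, and row $g$ of (R4) is the cap of $g$. Let $K_g$ be $K$ with the cap of $g$ deleted. The spike $v_g$ has entry $1$ at each coordinate $(L,g|_L)$ and $0$ elsewhere.*

Let $B=\{x:s\|x\|_2^2\le1\}$. In the norm with unit ball $B$, every spike has length $\sqrt{sN}=\sqrt{d_0}$. Averaging the squares in (R2) gives

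$$\|y_p\|_2\le1\quad\text{for all }p.\tag{3}$$

**Lemma 5.2** (Basic properties).

- *There are at most $\sqrt M$ fixed rows.*
- *$B\subseteq K$.*
- *$v_g\in K_g$ for every $g\in\mathcal C$.*

*Proof.* The number of fixed rows is

$$(N+q^k)|\Xi|+Ns\le129\cdot2^tNs^6\le2^tq^{9k}\le\sqrt M,$$

where the second step uses $N\le2q^{2k-2}$, $k\ge5$ and $q\ge258$. The last step uses admissibility and $9k\le\frac14\binom{2k}k$.

For the second part, we check that each row has Euclidean norm at most $\sqrt s$. Rows (R1) have norm $\sqrt s$, and rows (R2) have norm $\sqrt{s/N_1}$. The functional $y_p(b)$ has $N_1s/q$ nonzero coefficients, each equal to $1/N_1$. Its norm is $\sqrt{s/(qN_1)}\le\sqrt q$. So rows (R3) and (R4) have norm at most $q(1+\sqrt q)\le\sqrt s$.

For $x=v_g$, each $y_p$ is the coordinate vector of $g(p)$. Thus (R1) and (R2) hold with equality. The left side of (R3) is $0$ if $\sigma=g|_L$, and is $\mathrm{agr}(\sigma,g|_L)\le\eta$ otherwise. For $h\ne g$, the left side of the cap of $h$ is $\mathrm{agr}(g,h)\le\eta$. ∎

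### 5.2 Decoding Lemma

**Lemma 5.3** (Decoding). *Suppose that $(y_p)_p$ satisfies (3) and every inequality (R4). Put $\beta=1/(4t)$ and*

$$\phi_L=\max_{\sigma\in\mathcal C_L}|\mathbb E_{p\in L}\,y_p(\sigma(p))|.$$

*Then $\mathbb E_L\phi_L\le3\beta$.*

*Proof.* Admissibility gives $\beta\le1/16$ and $1/q\le\eta\le\beta^{13/\tau}\le\beta^{13}$. Let $\sigma_L$ attain $\phi_L$, and call $L$ *heavy* if $\phi_L\ge2\beta$. Since $\phi_L\le1$, it is enough to show that at most a $\beta$ fraction of the lines are heavy. Suppose otherwise.

Let $V_p=\{b:|y_p(b)|\ge\beta\}$. By (3), $|V_p|\le\beta^{-2}$. Since $|y_p(b)|\le1$, every heavy line satisfies

$$\Pr_{p\in L}[\sigma_L(p)\in V_p]\ge\beta.\tag{4}$$

*Step 1: a short list.* Put $\gamma=\beta^5$ and $J=2\beta^{-7}$, and let

$$\mathcal G=\{g\in\mathcal C:\Pr_p[g(p)\in V_p]\ge\gamma\}.$$

We claim that $|\mathcal G|<J$. Otherwise, take $J$ members and consider their sets $\{(p,g(p)):g(p)\in V_p\}$. Each has at least $\gamma q^k$ elements, and any two share at most $\eta q^k$. Because $J\eta\le\gamma$, their union has at least

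$$\Big(J\gamma-\binom J2\eta\Big)q^k>\frac{J\gamma}2q^k=\beta^{-2}q^k$$

elements. This exceeds $\sum_p|V_p|$, which is impossible.

*Step 2: the caps exclude the list.* Fix $g\in\mathcal G$. By (R4), the function $p\mapsto y_p(g(p))$ has mean at most $\eta\le\beta$ in absolute value. Fact 3.4 and Chebyshev's inequality give

$$\Pr_L[L\text{ is heavy and }\sigma_L=g|_L]\le\frac1{q\beta^2}.$$

We have $J/(q\beta^2)\le2\beta^4\le\beta/2$. So at least a $\beta/2$ fraction of all lines are heavy and have $\sigma_L\ne g|_L$ for every $g\in\mathcal G$. Put $V_p'=V_p\setminus\{g(p):g\in\mathcal G\}$. On each such line, (4) gives

$$\Pr_{p\in L}[\sigma_L(p)\in V_p']\ge\beta-J\eta\ge\beta/2.$$

*Step 3: another polynomial.* Choose $f(p)$ uniformly from $V_p'$ when this set is nonempty. Otherwise put $f(p)=p_1^{k+1}$. The expected line–point agreement of $f$ with $(\sigma_L)_L$ is at least

$$\frac\beta2\cdot\frac\beta2\cdot\beta^2\ge4\gamma.$$

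Fix an $f$ that attains this bound. Since $\gamma>\eta^\tau$, Lemma 3.5 gives $g\in\mathcal C$ with $\mathrm{agr}(f,g)\ge3\gamma$. The agreement of $g$ with $p_1^{k+1}$ is at most $(k+1)/q\le\gamma$. Therefore $\Pr_p[g(p)\in V_p']\ge2\gamma$.

This puts $g$ in $\mathcal G$. But then $g(p)\notin V_p'$ for every $p$, a contradiction. ∎

**Lemma 5.4** (Roundness). *We have $K\subseteq2\sqrt{d_0/t}\,B$. Moreover, $\rho(K_g)^2\le34d_0/t$ for every $g\in\mathcal C$.*

*Proof.* For $x\in K$,

$$\mathbb E_L\|x_L\|_2^2\le\mathbb E_L\|x_L\|_\infty+\frac3t\le\mathbb E_L\phi_L+\eta+\frac3t\le\frac4t,$$

where the first step uses (R1) and Lemma 3.3, the second uses (R3), and the third uses Lemma 5.3 and $\eta\le1/(4t)$. Multiplying by $sN=d_0$ proves the first claim.

Now let $x\in K_g$, and put $\mu=\mathbb E_p\,y_p(g(p))$. By (3), $|\mu|\le1$. The vector $z=x-\mu v_g$ is orthogonal to the cap of $g$. Its inner product with any other row is at most $2$ in absolute value, because $x,v_g\in K_g$. So $z\in2K$, and $s\|z\|_2^2\le16d_0/t$.

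Consider the ellipsoid

$$E=\{z'+\mu'v_g:\ z'\in\mathbb R^{d_0},\ \mu'\in\mathbb R,\ s\|z'\|_2^2+\mu'^2\le1/2\}.$$

The constraint implies $\sqrt s\|z'\|_2+|\mu'|\le1$, so $E\subseteq\mathrm{conv}(B\cup\{\pm v_g\})\subseteq K_g$. The decomposition of $x$ shows that $K_g\subseteq\rho E$ with $\rho^2=2(16d_0/t+1)\le34d_0/t$. ∎

### 5.3 An Ellipsoid Shortens Few Spikes

The rounding in Lemma 5.4 depends on $g$. We next show that an inscribed ellipsoid can make only a small fraction of the spikes noticeably shorter than $\sqrt{d_0}$.

**Lemma 5.5** (Short spikes). *Suppose that $E_Q$ lies in all the slabs (R1). Then*

$$S(Q)=\{g\in\mathcal C:v_g^\top Qv_g<(1-2\theta)d_0\}$$

*has at most $8\theta^2M$ elements.*

*Proof.* *Step 1: a bounded matrix.* Apply Fact 3.1 to (R1), average over $\Xi$, and sum over $L$. This gives

$$\mathrm{tr}\,Q^{-1}\le N.\tag{5}$$

Let $H$ be the positive part of $2I-sQ^{-1}$. Since $\max(2-a,0)\le1/a$ for $a>0$, we have

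$$sH\preceq Q,\qquad0\preceq H\preceq2I,\qquad\mathrm{tr}\,H\ge d_0.\tag{6}$$

*Step 2: Fourier coordinates.* Write $\bar p=(1,p)\in\mathbb F_q^{k+1}$, and let $\Omega$ be the span of the symmetric tensors $\bar p^{\otimes k}$. The entries of $\bar p^{\otimes k}$ are the values at $p$ of all monomials of degree at most $k$. Hence

$$\Big\langle\sum_pc_p\bar p^{\otimes k},\,g\Big\rangle=\sum_pc_pg(p)$$

defines a nondegenerate pairing of $\Omega$ with $\mathcal C$. It identifies $\Omega_L=\mathrm{span}\{\bar p^{\otimes k}:p\in L\}$ with the dual of $\mathcal C_L$.

Put $\chi(a)=e^{2\pi\mathrm ia/q}$. The Fourier transforms of the blocks form a unitary $W$ with

$$\sqrt s\,(Wv_g)_{(L,\omega)}=\chi(\langle\omega,g\rangle),\qquad\omega\in\Omega_L.$$

For $\omega\in\Omega$, let $\mathrm{sp}(\omega)\subseteq\mathbb F_q^{k+1}$ be the column space of its flattening along one tensor factor. By symmetry, the choice of factor does not matter. If $\omega\in\Omega_L$, then $\mathrm{sp}(\omega)$ lies in the two-dimensional space $U_L=\mathrm{span}\{\bar p:p\in L\}$. Call the index $(L,\omega)$ *regular* if $\mathrm{sp}(\omega)=U_L$.

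Since $U_L$ determines $L$, distinct regular indices have distinct tensors. At an irregular index, $\omega$ is a multiple of $u^{\otimes k}$ for some $u\in U_L$. There are at most $1+(q+1)(q-1)=q^2$ such tensors for each line. So at most $q^{-4}d_0$ indices are irregular.

*Step 3: differences repeat rarely.* For $\Delta\ne0$, let $m(\Delta)$ count the ordered pairs of regular indices $(L,\omega),(L',\omega')$ with $\omega'-\omega=\Delta$. We claim that

$$m(\Delta)\le2d_0/q.\tag{7}$$

We first show that every such pair has $U_L\cap\mathrm{sp}(\Delta)\ne\{0\}$. Otherwise, some linear map is the identity on $U_L$ and is zero on $\mathrm{sp}(\Delta)$. Applied to the second tensor factor, it sends $\omega'$ to $\omega$. This operation cannot enlarge the column space along the first factor, so $U_L\subseteq U_{L'}$ and $L=L'$. But then $\{0\}\ne\mathrm{sp}(\Delta)\subseteq U_L$, a contradiction.

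If $m(\Delta)>0$, then $\mathrm{sp}(\Delta)$ has dimension at most four, so it has at most $2q^3$ one-dimensional subspaces. Requiring $U_L$ to contain one of them fixes either a point of $L$ or its direction. Either condition holds for at most a $q^{1-k}$ fraction of the lines. Finally, the first index of a pair determines the second. Thus $m(\Delta)\le2q^{4-k}d_0$, which proves (7).

*Step 4: concentration.* Let $\widehat H=WHW^*$. Split $\sqrt sWv_g=u_g+w_g$ into its regular and irregular coordinates. Then

$$Y(g):=u_g^*\widehat Hu_g=\sum_\Delta b_\Delta\,\chi(\langle\Delta,g\rangle),$$

where $b_\Delta$ sums the entries of $\widehat H$ over the regular pairs with difference $\Delta$. Only diagonal entries contribute to $b_0$. By (6), a random $g$ has $\mathbb EY=b_0\ge(1-2q^{-4})d_0$. Also,

$$\mathrm{Var}\,Y=\sum_{\Delta\ne0}|b_\Delta|^2\le\frac{2d_0}q\|\widehat H\|_F^2\le\frac{8d_0^2}q,$$

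where the first step uses orthogonality of characters, the second uses Cauchy–Schwarz and (7), and the third uses (6).

By Chebyshev's inequality, $Y(g)\ge(1-2q^{-4}-\theta)d_0$ except with probability $8\theta^2$. Whenever this holds,

$$v_g^\top Qv_g\ge s\,v_g^\top Hv_g\ge Y(g)-4\|u_g\|_2\|w_g\|_2\ge Y(g)-4q^{-2}d_0\ge(1-2\theta)d_0.$$

This proves the lemma. ∎

### 5.4 Choice of Parameters

**Lemma 5.6** (Parameters). *Let $\nu\in\{0,1\}$, let $\Lambda$ be sufficiently large, and put $\lambda=\ln\Lambda$. There is an admissible triple such that:*

- *$(1-\lambda^{-9})\Lambda\le M/d_0^\nu\le\Lambda$.*
- *$\lambda/8<t\le\lambda/4$ and $\theta\le\lambda^{-6}$.*
- *$d_0\le\exp(C_1\ln^2\lambda)$, where $C_1$ is an absolute constant.*

*Proof.* Put $e_k=\binom{2k}k-\nu(3k-1)$. For $k\ge5$ we have $e_k\ge\frac45\binom{2k}k$, and hence $e_{k+1}\le5e_k$. Take the largest $k\ge5$ with $e_k\le\lambda/(2\kappa\ln\lambda)$. Then $k=O(\ln\lambda)$, and $z=\Lambda^{1/e_k}$ lies in $[\lambda^{2\kappa},\lambda^{10\kappa}]$.

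Choose a prime $q\in[z-z^{0.525},z]$ by Fact 3.2. Since $\kappa\ge13$,

$$1\ge q^{e_k}/\Lambda\ge1-e_kz^{-0.475}\ge1-\lambda^{-11}.$$

By (2), $M/d_0^\nu$ lies between $(1-1/q)q^{e_k}$ and $q^{e_k}$. This proves the first property.

Let $t$ be the power of two in $(\lambda/8,\lambda/4]$. Then $k(4t)^\kappa\le\lambda^{\kappa+1}\le q$ and $2^t\le\Lambda^{(\ln2)/4}\le M^{1/4}$, so the triple is admissible. The remaining claims follow from $q\ge\lambda^{24}$ and $d_0\le q^{3k}$. ∎

**Theorem 5.7** (Critical slabs). *For every sufficiently large $n$, there are $d\le\exp(C_1(\ln\ln n)^2)$ and an intersection of at most $n$ slabs in $\mathbb R^d$ such that:*

- *Its John ellipsoid is the Euclidean unit ball.*
- *Its circumradius is at most $6\sqrt{d/\ln n}$.*
- *For each of $(1-o(1))n$ of its slabs, the intersection of the others contains a point of norm $\sqrt d$.*

*Proof.* Apply Lemma 5.6 with $\nu=0$ and $\Lambda=n-\sqrt n$. Take $d=d_0$ and the polytope $\sqrt s\,K$. It has at most $M+\sqrt M\le n$ slabs, of which $M=(1-o(1))n$ are caps.

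By (5) and the AM–GM inequality, no centered ellipsoid in $K$ has larger volume than $B$. So $B$ is the John ellipsoid of $K$. The other two claims follow from Lemmas 5.4 and 5.2. ∎

## 6 Main Lower Bounds

### 6.1 General Dimensions

**Theorem 6.1** (Main result). *There are absolute constants $C,c>0$ with the following property. Let $n,d$ satisfy (1), put $\ell=\ln(n/d)$, and let $\epsilon\in[\ell^{-5},1/2]$. Suppose that a quantum algorithm satisfies both conditions below:*

- *It makes at most $T$ row queries.*
- *For every $A\in\mathbb R^{n\times d}$ of rank $d$ with $\rho(P(A))\le17\sqrt{d/\ell}$, it outputs a $\sqrt{(1-\epsilon)d}$-rounding with probability at least $2/3$.*

*Then $T\ge\epsilon n/16$. The hard matrices have rational entries of $O(\ln n)$ bits.*

*Proof.* Apply Lemma 5.6 with $\nu=1$ and $\Lambda=0.9n/d$. If $C$ is large and $c$ is small, then (1) gives

$$d_0\le d/\ell,\qquad\theta\le\epsilon/72,\qquad35/t\le289/\ell.$$

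Write $d=rd_0+d'$ with $0\le d'<d_0$. Since $(1-1/\ell)d\le rd_0\le d$, we have $n/2\le rM\le0.9n$.

*The input.* Choose $\pi_1,\dots,\pi_r$ as in Lemma 3.6, and put $g_j=\pi_j(0)$. In the $j$-th block of $d_0$ coordinates, include all the fixed rows. For $1\le i<M$, put that block's cap of $\pi_j(i)$ at position $(j,i)$. Add a coordinate row for each of the last $d'$ coordinates.

This uses at most $r(M+\sqrt M)+d\le n$ rows. Fill the remaining positions with copies of a fixed row. The bit bound is immediate from Definition 5.1. The resulting polytope is

$$P=K_{g_1}\times\dots\times K_{g_r}\times[-1,1]^{d'}.$$

It satisfies the promise, because

$$\rho(P)^2\le34rd_0/t+d'\le35d/t\le289d/\ell,$$

where the first step uses Lemmas 4.4 and 5.4, and the second uses $d'\le d/\ell\le d/t$.

*A rounding locates missing caps.* Let $Q$ be the output, with diagonal blocks $Q_j$. Put $S_j=S(Q_j)$ if $Q_j\succ0$ and $E_{Q_j}$ lies in the slabs (R1). Otherwise put $S_j=\emptyset$. These sets are computed without further queries. By Lemma 5.5, each has size at most $8\theta^2M$.

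Let $X$ be the number of $j$ with $g_j\in S_j$. Lemma 3.6 gives

$$\mathbb EX\le2T/M+6r\theta.\tag{8}$$

Suppose that the algorithm succeeds. Apply Lemma 4.4 to the points $v_{g_j}\in K_{g_j}$ and $1\in[-1,1]$. The lemma also shows that $S_j=S(Q_j)$, and that the last $d'$ diagonal entries of $Q$ are at least $1$. Hence

$$(1-\epsilon)d\ge(r-X)(1-2\theta)d_0+d'\ge(1-2\theta)d-Xd_0.$$

So success forces $X\ge\epsilon r/2$. Finally,

$$\frac23\le\frac{2\,\mathbb EX}{\epsilon r}\le\frac{4T}{\epsilon rM}+\frac{12\theta}\epsilon\le\frac{8T}{\epsilon n}+\frac16,$$

where the first step is Markov's inequality, the second is (8), and the third uses $rM\ge n/2$ and $\theta\le\epsilon/72$. Thus $T\ge\epsilon n/16$. ∎

**Corollary 6.2** (Approximating the best rounding). *Assume (1), and consider the task of outputting an $\alpha\rho(P(A))$-rounding for every $A$ of rank $d$, with probability at least $2/3$.*

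- *Some $\alpha=O(\sqrt\ell)$ is achievable with $\widetilde O(\sqrt{nd})$ queries.*
- *Every $\alpha\le\sqrt\ell/25$ requires at least $n/32$ queries.*

*Proof.* The first part combines Lemmas 4.2 and 4.3. For the second, the algorithm achieves ratio at most $\frac{17}{25}\sqrt d\le\sqrt{d/2}$ on the promised inputs. Apply Theorem 6.1 with $\epsilon=1/2$. ∎

### 6.2 A Single Block

The factor $\epsilon$ in Theorem 6.1 comes from taking a product of many blocks. With one block it disappears.

**Theorem 6.3** (Narrow threshold). *Consider either of the following settings:*

- *$n$ is sufficiently large, $d$ is the dimension in Theorem 5.7, and $\epsilon=(\ln n)^{-5}$.*
- *$k=5$, $q$ is a sufficiently large prime, $d=d_0$, $n=M+\sqrt M=\Theta(d^{18})$, and $\epsilon=d^{-1/57}$.*

*For every quantum algorithm with $T\le n$ row queries, there is an $A\in\mathbb R^{n\times d}$ with $\rho(P(A))\le17\sqrt{d/\ln n}$ on which it outputs a $\sqrt{(1-\epsilon)d}$-rounding with probability at most $2T/n+o(1)$.*

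*Proof.* In the first setting, use the triple from Theorem 5.7. In the second, let $t$ be the power of two in $(\frac18\ln M,\frac14\ln M]$. Here $M=q^{252}$ and $d=\Theta(q^{14})$, and the triple is admissible for large $q$.

In both settings $M=(1-o(1))n$, $\theta=o(1)$ and $\epsilon>2\theta$. Lemma 5.4 gives $\rho(K_g)^2\le(272+o(1))d/\ln n$, so the promise holds.

Use the random input of Theorem 6.1 with $r=1$ and $d'=0$. A successful output has $v_{g_1}^\top Qv_{g_1}\le(1-\epsilon)d$, so $g_1\in S(Q)$. By (8), the average success probability is at most $2T/M+6\theta$. ∎

The construction also gives a lower bound when the output is a single number.

**Corollary 6.4** (Circumradius). *For every large $n$ there is $d\le\exp(C_1(\ln\ln n)^2)$ for which the following task takes $\Omega(n)$ quantum row queries. Given $A\in\mathbb R^{n\times d}$ of rank $d$, output with probability $2/3$ a number in $[R,R\sqrt{\ln n}/7]$, where $R=\max_{x\in P(A)}\|x\|_2$.*

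*Proof.* Deciding whether a function $h:[2M-2]\to\mathcal C$ is surjective takes $\Omega(M)$ quantum queries [BM12]. Apply Theorem 5.7 with $\lfloor n/2\rfloor$ in place of $n$. List the fixed rows and the caps of $h(1),\dots,h(2M-2)$, and pad to $n$ rows with copies of a fixed row. A row query costs at most two queries to $h$.

If $h$ is surjective, then $R\le(6+o(1))\sqrt{d/\ln n}$. Otherwise $R\ge\sqrt d$. The estimate distinguishes the two cases. ∎

## 7 Tensor Generalization

For $A_1,A_2\in\mathbb R^{n\times d}$, the polytope $P(A_1\otimes A_2)$ has dimension $d^2$, so John's ratio is $d$. The tensor algorithm of [LSY24] reaches $(1+\epsilon)^2d$ with $\widetilde O(\epsilon^{-2}\sqrt{nd})$ queries to the two factors. The same threshold appears here.

**Theorem 7.1** (Tensor version of Theorem 6.1). *Let $n,d,\ell,\epsilon$ be as in Theorem 6.1. Under the promise $\rho(P(A_1\otimes A_2))\le17d/\sqrt\ell$, outputting a $\sqrt{1-\epsilon}\,d$-rounding with probability $2/3$ takes at least $\epsilon n/16$ row queries to the factors.*

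*Proof.* Let $A_1$ satisfy the promise of Theorem 6.1. Let $A_2$ consist of the rows of $I_d$, repeated to fill $n$ positions. After reordering coordinates, $P(A_1\otimes A_2)$ is the product of $d$ copies of $P(A_1)$. It satisfies the promise by Lemma 4.4.

Given a successful output $Q$, let $\bar Q$ be the average of its $d$ diagonal blocks $Q_j$. By Lemma 4.4 and Fact 3.1, $Q_j\succeq aa^\top$ for every row $a$ of $A_1$. The same holds for $\bar Q$, so $E_{\bar Q}\subseteq P(A_1)$.

For $x\in P(A_1)$, Lemma 4.4 with all $x_j=x$ gives $d\,x^\top\bar Qx\le(1-\epsilon)d^2$. Thus $E_{\bar Q}$ is a $\sqrt{(1-\epsilon)d}$-rounding of $P(A_1)$, and Theorem 6.1 applies. ∎

For fixed $\epsilon$, this bound is tight up to a constant, since $2n$ queries read both factors. The promise has optimal order by Lemma 4.2.

## 8 Conclusion

In the range (1), lowering John's ratio by a fixed factor costs a constant fraction of the queries needed to read the input, once $n/d$ is large. This remains true on polytopes whose best rounding has the smallest possible order. The rounding guarantee of [LSY24] therefore cannot be improved below $\sqrt d$ by a fixed factor while keeping an asymptotic quantum speedup.

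Two questions remain open. Our polytope uses dimension up to $\exp(O((\ln\ln n)^2))$, and we do not know whether the same gap occurs in dimension polylogarithmic in $n$. We also do not know whether the factor $\epsilon$ in Theorem 6.1 can be removed throughout (1), as it can in the dimensions of Theorem 6.3.
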